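\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Trace Proof of the Subspace Decomposition for Jump Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The subspace decomposition theorem of Li, Dong, Ji, and Tong is revisited. For noiseless data from a jump linear model, it expresses the matrix $VV^{\T}$ formed from the right singular vectors as a permuted block diagonal matrix with one explicit block per submodel. A proof is given in which the squared distance between the two sides is found to be a difference of two equal traces. The proof uses one cancellation and no change of basis, dimension argument, pseudoinverse, or theorem on projections. Exact identification by the spectral clustering on subspace (SCS) algorithm is then deduced under the original hypotheses.
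\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{jump} linear model (JLM) passes each input vector through one of $K$ unknown matrices. Estimating these matrices is routine once it is known which samples belong together. The SCS algorithm of Li, Dong, Ji, and Tong \cite{LDJT} reads this grouping from the singular value decomposition (SVD) $Z=Q\Sigma V^{\T}$ of the data. It rests on Theorem~1 of \cite{LDJT}, by which $VV^{\T}$ is block diagonal, with explicit blocks, when the samples are sorted by submodel. Our purpose is to prove that theorem with as little machinery as possible.

\subsection{Related Work}
The block structure was found earlier in computer vision by Costeira and Kanade \cite{CK}, who called $VV^{\T}$ the shape interaction matrix. The proofs known to us fall into three categories.

Change of basis proofs \cite{CK,LDJT} start from the fact that $V^{\T}$ and the input matrix differ by a nonsingular factor, which is then eliminated. The general proof in \cite{LDJT} normalizes this factor by an inverse matrix square root and shows that the result is orthogonal.

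Geometric proofs identify a subspace. Kanatani \cite{Kanatani} assembles a basis of the null space of $Z$ from null vectors of the separate groups. More directly, $VV^{\T}=Z^{\dagger}Z$ is the orthogonal projector onto the row space of $Z$ \cite{JSL,AHKS}, a viewpoint also taken in the recent work \cite{Loom}. One checks that $V^{\T}$, $Z$, and the input matrix have the same row space, and then quotes the formula for the projector onto that space and its uniqueness. This is the simplest earlier argument we know and the closest to ours.

Variational proofs show that a norm minimization problem has a block diagonal solution and that $VV^{\T}$ is its only solution \cite{Liu,WeiLin,YuSch}.

The tool used here is also classical. The Frobenius distance between projectors is, up to scale, the chordal distance of Conway, Hardin, and Sloane \cite{CHS}, and it is a textbook fact that nested projectors of equal trace coincide. We claim neither as new, and we carry out the required computation in full.

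\subsection{Summary of results and organization}
Instead of deriving one side of the identity from the other, we compute the distance between them. Beyond matrix multiplication, this takes two facts: $\tr(XY)=\tr(YX)$, and a sum of real squares vanishes only if every term does. The rank and dimension arguments of the earlier proofs are replaced by the equation $\tr I_r=r$.

The gain is in what must be known to check the proof, and it is necessarily modest. If its supporting results are quoted, the projector argument fits in two sentences, and ours is no shorter than that. Remark~\ref{rem:compare} lists the supporting results that we do without.

Section~\ref{sec:model} fixes the model. Section~\ref{sec:subspace} explains the idea on a scalar example and states the theorem. Section~\ref{sec:ident} deduces exact identification, and Section~\ref{sec:concl} concludes. The complete proof of the theorem is the single paragraph of the Appendix.

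The notation is as follows.
\begin{center}
\begin{tabular}{|ll|}
\hline
$N$, $K$ & numbers of samples and of submodels\\
$N_d$, $N_y$ & input and output dimensions\\
$r$ & the product $KN_d$\\
$|X|$ & entrywise absolute value of $X$\\
$\|X\|_F^2$ & $\tr(X^{\T}X)$, the sum of squared entries\\
\hline
\end{tabular}
\end{center}

\section{Model and assumptions}\label{sec:model}
Let $\mathcal T_1,\dots,\mathcal T_K$ partition $\{1,\dots,N\}$. The noiseless observations are
\begin{equation}
x_n=d_n,\qquad y_n=\Theta_i d_n,\qquad n\in\mathcal T_i,
\end{equation}
with $d_n\in\R^{N_d}$ and $\Theta_i\in\R^{N_y\times N_d}$. Let $D_i$ have the columns $d_n$, $n\in\mathcal T_i$, and put
\[
A=\begin{bmatrix} I&\cdots&I\\ \Theta_1&\cdots&\Theta_K\end{bmatrix},\quad
D=\diag(D_1,\dots,D_K)\in\R^{r\times N}.
\]
The matrix $Z$ whose $n$th column stacks $x_n$ above $y_n$ is then
\begin{equation}\label{eq:model}
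Z=ADP,
\end{equation}
where the permutation matrix $P$ puts the columns in time order.

We keep the labels of \cite{LDJT} for the two rank assumptions.
\begin{itemize}
\item[A3:] The rows of $D$ are linearly independent. Equivalently, every $D_iD_i^{\T}$ is invertible, as the statement of the theorem already requires. (A3 in \cite{LDJT} has a further clause on the form of $D_i$, which we do not need.)
\item[A4:] The columns of $A$ are linearly independent. In other words, $AX=0$ implies $X=0$.
\end{itemize}

\section{The Subspace Structure}\label{sec:subspace}
\subsection{The idea in the scalar case}
Take $K=2$, $N_d=N_y=1$, and $\Theta_1\ne\Theta_2$. Let $u_1^{\T},u_2^{\T}$ be the two rows of $DP$, scaled to unit length. Their supports are disjoint, so they are orthogonal. The claim is that $S=VV^{\T}$ equals $H=u_1u_1^{\T}+u_2u_2^{\T}$.

Right multiplication by $S$ leaves $Z$ unchanged. As $A$ can be cancelled, it leaves $u_1^{\T}$ and $u_2^{\T}$ unchanged too. The inner product of $H$ and $S$ is therefore
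\[
\tr(HS)=u_1^{\T}Su_1+u_2^{\T}Su_2=2.
\]
Each of $S$ and $H$ is built from two orthonormal vectors and so has squared norm $2$. Hence
\[
\|S-H\|_F^2=2-2\cdot2+2=0.
\]
In general, the same computation works with $r$ in place of $2$, and no normalization is needed.

\subsection{The general decomposition}
\begin{theorem}[{\cite[Theorem 1]{LDJT}}]\label{thm:main}
Let $Z=ADP$ satisfy A3 and A4. Let $Z=Q\Sigma V^{\T}$ be an SVD in which $V^{\T}$ has the size of $D$, so that $V\in\R^{N\times r}$ and $V^{\T}V=I_r$. Then
\begin{equation}\label{eq:main}
VV^{\T}=P^{\T}\diag(\Lambda_1,\dots,\Lambda_K)P,
\end{equation}
where $\Lambda_i=D_i^{\T}(D_iD_i^{\T})^{-1}D_i$.
\end{theorem}
\begin{IEEEproof}
The proof is in the Appendix.
\end{IEEEproof}

\begin{remark}\label{rem:compare}
The projector argument of Section~I-A rests on three results:
\begin{enumerate}
\item $V^{\T}$ has the same row space as $DP$. The inclusion of the former in the latter needs $\operatorname{rank}Z=r$ or a dimension count.
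\item The orthogonal projector onto the row space of a matrix $G$ with independent rows is $G^{\T}(GG^{\T})^{-1}G$.
\item A subspace has only one orthogonal projector.
\end{enumerate}
Together, 2) and 3) amount to the identity (\ref{eq:main}) with a single block and with $A=I$. The Appendix uses none of the three. It needs only the equation $DPVV^{\T}=DP$, which comes from cancelling $A$.
\end{remark}

\begin{remark}
No property of $Q$ or $\Sigma$ enters the proof. If $Z=CV^{\T}$ for any matrix $C$ and any $V$ with $q$ orthonormal columns, the same lines show that the squared Frobenius distance between the two sides of (\ref{eq:main}) is exactly $q-r$. Thus $q\ge r$, and (\ref{eq:main}) holds precisely when $q=r$.
\end{remark}

\section{Identifiability}\label{sec:ident}
Given $K$, the SCS algorithm forms $W=|VV^{\T}|$, the diagonal matrix $R$ of row sums of $W$, and the Laplacian $L=R-W$. It collects in $\Delta\in\R^{N\times K}$ independent solutions of $L\delta=\lambda R\delta$ for the $K$ smallest eigenvalues. It then groups the rows of $\Delta$ by $K$-means, understood as minimizing the $K$-means cost, and fits each group by total least squares.

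The following consequence is stated in \cite{LDJT} without proof. We supply one using the standard description of the null space of a Laplacian \cite{Luxburg}. Write $L_i$ for the Laplacian of the weight matrix $|\Lambda_i|$.

\begin{corollary}[{\cite[Corollary 2]{LDJT}}]
In the setting of Theorem~\ref{thm:main}, suppose that no $D_i$ has a zero column and that $0$ is a simple eigenvalue of every $L_i$. Then SCS recovers the sets $\mathcal T_i$, the matrices $\Theta_i$, and the input exactly, up to the numbering of the submodels.
\end{corollary}
\begin{IEEEproof}
By (\ref{eq:main}), $w_{nn}=d_n^{\T}(D_iD_i^{\T})^{-1}d_n>0$ for $n\in\mathcal T_i$, so $R$ is positive definite. Since
\[
\delta^{\T}L\delta=\tfrac12\sum_{m,n}w_{mn}(\delta_m-\delta_n)^2\ge0,
\]
all the eigenvalues $\lambda$ are nonnegative.

Again by (\ref{eq:main}), $L=P^{\T}\diag(L_1,\dots,L_K)P$. Each $L_i$ annihilates the constant vectors and, by hypothesis, no others. The null space of $L$ therefore has as a basis the indicator vectors of $\mathcal T_1,\dots,\mathcal T_K$. With these as the columns of $J$, we have $\Delta=JB$ for a nonsingular $B$. The rows of $B$ are distinct, so two rows of $\Delta$ agree exactly when their indices lie in the same $\mathcal T_i$. Hence $\{\mathcal T_i\}$ is the only partition into $K$ groups with zero $K$-means cost.

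On $\mathcal T_i$ the data are $D_i$ and $\Theta_iD_i$. Total least squares makes no correction to them and solves $\hat\Theta_iD_i=\Theta_iD_i$, which gives $\hat\Theta_i=\Theta_i$ by A3. Finally, $d_n=x_n$.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}
The subspace decomposition behind SCS follows from one cancellation and a comparison of two traces. Assumption A3 serves only to define the blocks, A4 only to cancel $A$, and the size of $V$ only to make the traces equal. The behavior of SCS under noise is a separate question and is not treated here.

\begin{thebibliography}{11}
\bibitem{LDJT} L. Li, W. Dong, Y. Ji, and L. Tong, ``Spectral clustering on subspace for parameter estimation of jump linear models,'' arXiv:1307.0326, 2013.
\bibitem{CK} J. Costeira and T. Kanade, ``A multibody factorization method for independently moving objects,'' \emph{Int. J. Comput. Vis.}, vol. 29, no. 3, pp. 159--179, 1998.
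\bibitem{Kanatani} K. Kanatani, ``Motion segmentation by subspace separation and model selection,'' in \emph{Proc. ICCV}, vol. 2, 2001, pp. 586--591.
\bibitem{JSL} P. Ji, M. Salzmann, and H. Li, ``Shape interaction matrix revisited and robustified: Efficient subspace clustering with corrupted and incomplete data,'' arXiv:1509.02649, 2015.
\bibitem{AHKS} A. Aldroubi, K. Hamm, A. B. Koku, and A. Sekmen, ``CUR decompositions, similarity matrices, and subspace clustering,'' \emph{Front. Appl. Math. Stat.}, vol. 4, art. 65, 2019.
\bibitem{Loom} N. Mrabah, Y. Melki, M. Bouguessa, R. Ksantini, S. Murtaza, and T. Zia, ``LoomSC: Scalable deep subspace clustering with projector factorization and exact spectral reduction,'' arXiv:2610.10266, 2026.
\bibitem{Liu} G. Liu, Z. Lin, S. Yan, J. Sun, Y. Yu, and Y. Ma, ``Robust recovery of subspace structures by low-rank representation,'' arXiv:1010.2955, 2010.
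\bibitem{WeiLin} S. Wei and Z. Lin, ``Analysis and improvement of low rank representation for subspace segmentation,'' arXiv:1107.1561, 2011.
\bibitem{YuSch} Y.-L. Yu and D. Schuurmans, ``Rank/norm regularization with closed-form solutions: Application to subspace clustering,'' arXiv:1202.3772, 2012.
\bibitem{CHS} J. H. Conway, R. H. Hardin, and N. J. A. Sloane, ``Packing lines, planes, etc.: Packings in Grassmannian spaces,'' \emph{Experiment. Math.}, vol. 5, no. 2, pp. 139--159, 1996.
\bibitem{Luxburg} U. von Luxburg, ``A tutorial on spectral clustering,'' \emph{Stat. Comput.}, vol. 17, no. 4, pp. 395--416, 2007.
\end{thebibliography}

\section*{Appendix}
\subsection*{Proof of Theorem~\ref{thm:main}}
\begin{IEEEproof}
As $D$ is block diagonal, the two sides of (\ref{eq:main}) are the symmetric matrices
\[
S=VV^{\T},\qquad H=P^{\T}D^{\T}(DD^{\T})^{-1}DP.
\]
From $V^{\T}V=I_r$, $PP^{\T}=I_N$, and $\tr(XY)=\tr(YX)$ we get
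\[
S^2=S,\qquad H^2=H,\qquad \tr S=\tr H=\tr I_r .
\]
Next, $ZS=Q\Sigma V^{\T}VV^{\T}=Z$, that is, $ADPS=ADP$. Cancelling $A$ by A4 gives $DPS=DP$, and so $HS=H$. Therefore
\[
\|S-H\|_F^2=\tr(S^2-2HS+H^2)=\tr S-\tr H=0,
\]
and $S=H$.
\end{IEEEproof}

\end{document}
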